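\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, dsfont}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\pr}{\mathbb{P}}
\newcommand*{\var}{\mathrm{var}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand*{\ind}{\mathds{1}}
\newcommand*{\Unif}{\mathcal{U}}
\newcommand*{\OO}{\mathcal{O}}
\newcommand*{\HH}{\mathcal{H}}
\newcommand*{\CC}{\mathcal{C}}
\newcommand*{\RR}{\mathcal{R}}
\newcommand*{\fh}{\widehat{f}}
\newcommand*{\Dh}{\widehat{\Delta}}
\newcommand*{\Iada}{\widehat{I}_{\mathrm{AdaStrat}}}
\newcommand*{\Ipro}{\widehat{I}_{\mathrm{Probe}}}
\DeclareMathOperator{\rmse}{RMSE}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{exa}{Example}
\newtheorem{lem}{Lemma}

\title{Optimal rates for stratified Monte Carlo\\ based on decision trees}
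\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chopin, Wang and Gerber estimate an integral over $[0,1]^s$ by using the leaves
of a decision tree as strata. For certain monotone integrands, they bound the
root mean square error by $\OO(N^{-1/2-r'})$, with $r'<0.55/s$, and they ask
whether trees can reach the optimal rate for $\CC^r$ functions. We first
determine the variance of their estimator, up to factors that depend neither on
$s$ nor on $N$, when each partial derivative keeps its sign and its order of
magnitude. The error turns out to be of exact order $N^{-1/2-1/s_0}$, where
$s_0$ is the number of relevant variables. Without monotonicity this rate may
fail, even for a quadratic polynomial. We then change the splitting rule and
answer their question. For every $r$, a greedy tree gives an unbiased estimator
that uses $\OO(N)$ evaluations and has error $\OO(\sqrt{s_0}\,N^{-1/2-r/s_0})$
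for all $\CC^r$ functions of $s_0$ unknown variables. It also adapts to unknown
directional weights and smoothness. There is no logarithmic loss, and the
constants are free of $s$ and $s_0$ once $N$ exceeds a power of $\log s$.
\end{abstract}

\section{Introduction}

\subsection{General motivation}

Our problem is to estimate without bias the integral
\[
  I(f)=\int_{[0,1]^s} f(x)\dd x
\]
from about $N$ evaluations of $f$. Plain Monte Carlo has a root mean square error
(RMSE) of order $N^{-1/2}$ in every dimension. When $f$ has $r$ continuous
derivatives, the best possible order is $N^{-1/2-r/s}$ \citep{Bakhvalov}.
Stratification into equal cubes attains it \citep{Haber,ChopinGerber}, but needs
at least $2^s$ evaluations, and spends as much effort on an irrelevant variable
as on an important one.

\citet{CWG} propose to learn the strata instead. Their estimator, AdaStrat, fits
a regression tree to $N$ preliminary evaluations and then draws one point in each
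leaf. It is cheap, it is unbiased, and it improves on Monte Carlo in their
experiments up to $s=50$. We would like to know how fast it converges, and how
fast a tree-based estimator can be made to converge.

\subsection{The known rate and its limitations}\label{sub:known}

The main result of \citet[Theorem~3]{CWG} assumes that $f$ is increasing in each
variable and that, for all $x,y$,
\begin{equation}\label{eq:cwg}
  \sum_{j=1}^s\alpha_j^2(x_j-y_j)^2\le |f(x)-f(y)|^2\le\sum_{j=1}^s\beta_j^2(x_j-y_j)^2,
\end{equation}
with $0<\alpha_j<\beta_j$. It states that the RMSE is $\OO(N^{-1/2-r'})$ whenever
\[
  r'<\frac12\log_2\Big(1+\frac{3}{4\sum_j\beta_j^2/\alpha_j^2}\Big).
\]
This exponent is below $0.55/s$, and it tends to zero as the ratios
$\beta_j/\alpha_j$ grow. The assumption also needs repair. It makes $f$
continuous and injective, which is impossible for $s\ge2$. The natural remedy is
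to impose \eqref{eq:cwg} only when $x$ and $y$ differ in one coordinate. Finally,
the theorem says nothing about general smooth functions. In their concluding
section, the authors leave open whether a tree-based method can attain the
optimal rate on $\CC^r$, even for $r=1$.

\subsection{Proposed approach}

We first study AdaStrat itself, with no change to the algorithm. Under the
repaired assumption, we obtain matching upper and lower bounds on its variance,
for all $s$ and all $N=2^k$. They show that the true exponent is $1/s$, whatever
the ratios $\beta_j/\alpha_j$, and that it becomes $1/s_0$ if only $s_0$
variables matter. The upper bound holds for a wider class, which contains all
polynomials that are monotone in each variable. The proof does not multiply the
gains of successive splits. It compares the tree with a well-chosen grid, and
stops each branch when it first tries to become finer than that grid.

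For general smooth functions, we show that AdaStrat is not optimal. We therefore
propose another greedy rule, which splits each rectangle along the direction
where one-dimensional interpolation is seen to work worst. The resulting
estimator attains the optimal rate for every $r$. It does not need to know which
variables matter, how much they matter, or how smooth $f$ is in each of them.
Its error bound does not involve the ambient dimension $s$.

\subsection{Plan and notations}

The two estimators are defined in Section~\ref{sec:algo}. The results are stated
in Section~\ref{sec:conv}, after a review of related work.
Section~\ref{sec:disc} lists some open points, and the proofs are gathered in an
appendix.

Throughout, $N=2^k$ with $k\ge1$, $\Omega=[0,1]^s$, and
\[
  \lambda=\log_2(2s).
\]
We write $1:s$ for $\{1,\dots,s\}$, $e_j$ for the $j$-th unit vector,
$x_+=\max(x,0)$, and $\osc_J g=\sup_Jg-\inf_Jg$. Vectors of non-negative integers
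are compared component-wise, and $|\ell|=\sum_j\ell_j$. A \emph{rectangle} $R$ is
a product of dyadic sub-intervals of $[0,1]$. Its sides have lengths
$\mu_j(R)=2^{-\ell_j(R)}$, and $R[j]^-$, $R[j]^+$ are its lower and upper halves
in direction $j$. Overlaps of volume zero are ignored. Norms on $R$ refer to the
uniform distribution $\Unif(R)$. Unless stated otherwise, $c$ and $C$ are
positive absolute constants, and $C_r$ depends only on $r$. Their values may
change from line to line.

\section{Algorithms}\label{sec:algo}

\subsection{Decision trees and AdaStrat}

All our trees have root $\Omega$, and the children of a node $R$ are $R[j]^-$ and
$R[j]^+$ for some direction $j$. The set of leaves is denoted by $\RR$. For
$X\sim\Unif(\Omega)$, let
\[
  \Delta(R)=\var[f(X)\mid X\in R],\qquad
  D_j(R)=\E[f(X)\mid X\in R[j]^+]-\E[f(X)\mid X\in R[j]^-].
\]
By the law of total variance,
\begin{equation}\label{eq:total}
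  \Delta(R,j):=\tfrac12\Delta(R[j]^-)+\tfrac12\Delta(R[j]^+)=\Delta(R)-\tfrac14D_j(R)^2 .
\end{equation}

AdaStrat evaluates $f$ at $N$ independent uniform \emph{pilot} points. Its
splitting criterion, the CART criterion $\Dh(R,j)$, is the average over the two
halves $R[j]^\pm$ of the unbiased empirical variance of the pilot values in that
half. It equals $+\infty$ if a half holds fewer than two points. Every node of
depth less than $k$ is split along a minimiser of $\Dh(R,\cdot)$, with ties
broken uniformly at random. One then draws independent points $X_R\sim\Unif(R)$
and returns $\Iada=N^{-1}\sum_{R\in\RR}f(X_R)$. This is unbiased given the tree,
so
\begin{equation}\label{eq:varada}
  N\,\var[\Iada]=\E\sum_{R\in\RR}\vol(R)\Delta(R).
\end{equation}

\subsection{Proposed estimator}\label{sub:probe}

The user chooses an order $r\ge1$. Set
\[
  \delta=\frac1{4r+2},\qquad n_m=\lceil 2^{(1-\delta)m}\rceil,\qquad
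  b=\lceil(2r+2)\log_2r\rceil .
\]
For a rectangle $R$, let $o_j(R)=r$ if $\ell_j(R)\ge1$, and $o_j(R)=1$ otherwise.
On $R$, we shall approximate $f$ by a polynomial of degree less than $o_j(R)$ in
$x_j$. Thus only the directions that have already been split enter the
approximation. Let $\nu(R)$ be their number. The \emph{height} of $R$ is
\[
  m(R)=k-|\ell(R)|-b\,\nu(R).
\]
The root has height $k$, and a split lowers the height by $1$ or by $b+1$.

For $z\in[0,1]$, let $L_{R,j}^z$ denote Lagrange interpolation in the variable
$x_j$, the other variables being fixed. Its $o=o_j(R)$ nodes lie at relative
positions $(i-1+z)/o$, $i\in1:o$, on the $j$-th side of $R$. A \emph{probe} of
$R$ in direction $j$ is the random number
\[
  \big|f(X)-L_{R,j}^Uf(X)\big|,\qquad X\sim\Unif(R),\quad U\sim\Unif([0,1]).
\]
It costs at most $r+1$ evaluations. When $o_j(R)=1$, it is the absolute change in
$f$ caused by redrawing coordinate $j$. The algorithm has four steps. Each draw
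uses fresh randomness, and ties are broken by index.

\paragraph{Step 1: screening.} This step gives the root a list of at most $k$
candidate directions. If $s\le k$, the list is $1:s$. Otherwise, label the
directions by distinct strings of $B=\lceil\log_2s\rceil$ bits, set
$\theta=1/(64k^2)$, and run $4n_k/\theta$ trials of the following kind.
\begin{itemize}
\item Draw independent $X,X'\sim\Unif(\Omega)$, and a set $G$ that contains each
  direction independently with probability $\theta$. For $A\subset1:s$, let $X^A$
  be $X$ with the coordinates in $A$ taken from $X'$, and let
  $Z(A)=|f(X^A)-f(X)|$.
\item For each $l\in1:B$, divide $G$ into $G_{l,0}$ and $G_{l,1}$ according to
  the $l$-th bit. Form the string whose $l$-th bit is $1$ if and only if
  $Z(G_{l,1})>Z(G_{l,0})$.
\item If this string is the label of a direction $j$, record $Z(\{j\})$ for $j$.
\end{itemize}
The score of a direction is its largest record, or zero if it has none. The list
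consists of the $k$ directions with the highest scores.

\paragraph{Step 2: growing the tree.} A node of height at most zero is a leaf. At
a node $R$ of height $m\ge1$, draw $n_m$ probes in each direction on the list of
$R$. The score of a direction is its largest probe. Split $R$ along the direction
with the highest score. Both children receive as their list the $m$ directions
with the highest scores, or the whole list if it is shorter.

\paragraph{Step 3: local polynomials.} For a leaf $R$, let $\mathcal P_R$ be the
space of polynomials of degree less than $o_j(R)$ in each $x_j$. Let
$K_R(x,y)=\sum_\phi\phi(x)\phi(y)$, where $\phi$ runs through an orthonormal
basis of $\mathcal P_R$. Draw $U\sim\Unif(\Omega)$ and form the interpolant
$L_Rf=L_{R,1}^{U_1}\cdots L_{R,s}^{U_s}f$, which uses $r^{\nu(R)}$ values of $f$.
Then draw $n=4r^{(2r+2)\nu(R)}$ independent points $Y_i\sim\Unif(R)$, and define,
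for $x\in R$,
\[
  \fh(x)=L_Rf(x)+\frac1n\sum_{i=1}^n(f-L_Rf)(Y_i)\,K_R(Y_i,x).
\]

\paragraph{Step 4: stratified sampling.} A leaf satisfies $|\ell(R)|\le k$, so
$N\vol(R)$ is a positive integer. Draw that many independent points
$X_{R,i}\sim\Unif(R)$, and return
\[
  \Ipro=I(\fh)+\frac1N\sum_{R\in\RR}\sum_{i=1}^{N\vol(R)}(f-\fh)(X_{R,i}).
\]

For $r=1$ we have $b=0$, the tree has depth $k$, and $\fh$ is constant on each
leaf and cancels out. Step~3 can then be skipped, and $\Ipro$ differs from
$\Iada$ only in the choice of the splitting directions.

\section{Convergence study}\label{sec:conv}

We first describe the error of an oracle grid, which is tuned to the regularity
of $f$. We then compare the two kinds of estimated trees with this oracle.

\subsection{Relation to the existing literature}

\emph{Greedy trees.} In noisy regression, \citet{Chi} and \citet{Mazumder} obtain
rates for CART under a sufficient impurity decrease condition, and the latter
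check it through a reverse Poincar\'e inequality. Our condition \eqref{eq:H} is a
variant of theirs. As in \citet{CWG}, their exponents depend on the constant in
the condition. The closest work to Theorem~\ref{thm:upper} is \citet{XuCaiTan}.
They use the condition at one node of each branch and, under further structural
assumptions, obtain pointwise minimax regression rates up to logarithmic factors.
Our rates are the faster, noise-free ones. To reach them we must control nodes
whose number of pilot points does not grow with $N$. When $f$ is fully known,
greedy bisection of rectangles is analysed by \citet[Section~9.4]{Mirebeau}; see
also \citet{CohenMirebeau}.

\emph{Other integration methods.} For fixed $s$, the exponent $1/2+r/s$ is
classical. Scrambled nets \citep{Owen,Dick} and randomised Frolov rules
\citep{Ullrich} are unbiased, and optimal or nearly so on many smoothness
classes. They are linear rules, and Proposition~\ref{prop:lower} shows that no
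linear rule satisfies our dimension-free bound. Medians of randomised rules
\citep{GodaKrieg,PanA,PanB} are not subject to that obstruction. They adapt to
unknown weights and smoothness, and can exploit mixed smoothness, which we do not
attempt. However, they are not unbiased in general, and their rates are optimal
up to logarithmic or $N^\varepsilon$ factors. The recovery of functions of a few
unknown variables from point queries is studied by \citet{DPW} and
\citet{SchnassVybiral}, whose designs use a bound on the number of these
variables.

\emph{Borrowed ingredients.} Drawing fresh pilot points at every node goes back
to \citet{PressFarrar}. Splitting along the axis with the largest finite
difference is standard in adaptive cubature \citep{GenzMalik}, and splitting on
the most influential variable is studied for Boolean functions by \citet{Blanc}.
Redrawing one coordinate is the design of \citet{Jansen}. Step~1 adapts the
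bit-testing device of \citet{Cormode}. The Monte Carlo correction in Step~3 is in
the spirit of \citet{WW}.

\subsection{Oracle grids}

Let $\beta\in[0,\infty)^s\setminus\{0\}$ and $a\in(0,r]^s$. A \emph{section} of
$f$ in direction $j$ is the function of $x_j$ obtained by fixing the other
variables. The class $\HH_r(\beta,a)$ consists of the continuous functions such
that, for every $j$, every section $g$ in direction $j$ and every interval
$J\subset[0,1]$,
\[
  \osc_{[0,1]}g\le\beta_j,\qquad \inf_{\deg P<r}\osc_J(g-P)\le\beta_j|J|^{a_j}.
\]
For $r=1$, this says that $f$ is $a_j$-H\"older in $x_j$ with constant $\beta_j$.
By Taylor's formula, every non-constant $f\in\CC^r(\Omega)$ belongs to the class
with $a_j=r$ and $\beta_j=\max(\|\partial_jf\|_\infty,\|\partial_j^rf\|_\infty)$.
Put
\[
  s_0=\#\{j:\beta_j>0\},\qquad \frac1{\bar a}=\sum_{j:\beta_j>0}\frac1{a_j},\qquad
  \beta_{\max}=\max_j\beta_j .
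\]

To bring the error in direction $j$ down to $h$, a grid needs about
$\max(1,\beta_j/h)^{1/a_j}$ intervals in that direction. For $M\ge1$, we
therefore define $h(M)\in(0,\beta_{\max}]$ and $V(M)$ by
\[
  \prod_{j=1}^s\max\Big(1,\frac{\beta_j}{h(M)}\Big)^{1/a_j}=M,
  \qquad V(M)=\sum_{j=1}^s\min\{\beta_j,h(M)\}^2 .
\]
For $0<M<1$ we set $h(M)=h(1)$ and $V(M)=V(1)$.

\begin{lem}\label{lem:V}
\begin{enumerate}
\item[(a)] $V$ is non-increasing, and $V(M/y)\le y^{2r}V(M)$ for $y\ge1$.
\item[(b)] $V(M)\le s_0\beta_{\max}^2M^{-2\bar a}$ for all $M$, and
  $M^{2\bar a}V(M)$ is a positive constant for $M$ large enough.
\item[(c)] If all $a_j=1$ and $M\ge1$, then $V(M)$ is the minimum of
  $\sum_j\beta_j^2\mu_j^2$ over the $\mu\in(0,1]^s$ with $\prod_j\mu_j=1/M$.
\end{enumerate}
\end{lem}

\subsection{Trees grown with the CART criterion}

The CART criterion sees $f$ through the differences $D_j(R)$. Let $\omega_j(R)$
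be the largest oscillation of $f$ on a segment of $R$ parallel to $e_j$, and let
$\sigma(R)^2=\sum_j\omega_j(R)^2$. One always has $|D_j(R)|\le\omega_j(R)$. We
assume a converse: for some $\rho\ge1$ and all rectangles $R$,
\begin{equation}\label{eq:H}\tag{H}
  \sigma(R)^2\le\rho^2\sum_{j=1}^sD_j(R)^2 .
\end{equation}

\begin{thm}\label{thm:upper}
Let $f\in\HH_1(\beta,a)$ satisfy \eqref{eq:H}. Then, for all $s$ and all $N=2^k$,
\[
  \var[\Iada]\le C\rho^{10}\,\frac{V(N/\lambda)}{N}.
\]
In particular, $\rmse(\Iada)=\OO(N^{-1/2-\bar a})$.
\end{thm}

Every polynomial that is monotone in each variable satisfies \eqref{eq:H}, even
if its gradient vanishes somewhere. Indeed, after $R$ is mapped onto $\Omega$,
\[
  |D_j(R)|=2\int_\Omega|\partial_jf(x)|\min(x_j,1-x_j)\dd x,\qquad
  \omega_j(R)\le\|\partial_jf\|_\infty ,
\]
and all norms are equivalent on polynomials of bounded degree.

Now consider the repaired form of \eqref{eq:cwg}. We allow irrelevant and
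decreasing directions, and assume that, for some $\gamma\ge1$ and some signs
$\varsigma_j\in\{-1,1\}$,
\begin{equation}\label{eq:M}\tag{M}
  \frac{\beta_j}{\gamma}\le\varsigma_j\,\frac{f(x+te_j)-f(x)}{t}\le\beta_j
  \qquad\text{whenever }t>0\text{ and }x,\,x+te_j\in\Omega .
\end{equation}
The setting of Section~\ref{sub:known} corresponds to
$\gamma=\max_j\beta_j/\alpha_j$. Under \eqref{eq:M}, Theorem~\ref{thm:upper} is
sharp for each individual integrand, including in its dependence on $s$.

\begin{thm}\label{thm:exact}
Assume \eqref{eq:M}, and define $V$ with all $a_j=1$. Then, for all $s$ and all
$N=2^k$,
\[
  c\,\gamma^{-2}\,\frac{V(N/\lambda)}N\le\var[\Iada]\le C\gamma^{10}\,\frac{V(N/\lambda)}N .
\]
In particular, $\rmse(\Iada)$ is of exact order $N^{-1/2-1/s_0}$ as $N\to\infty$.
\end{thm}

Thus the $N$ learnt strata are as good as $N/\log_2(2s)$ oracle strata, and no
better. The theorem is also informative when $N$ is far below $2^s$. The toy
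example of \citet{CWG}, $f(x)=\exp(\sum_jx_j/j^2)$, satisfies \eqref{eq:M} with
$\gamma=e^{\pi^2/6}$ and $\beta_j=\gamma j^{-2}$. Write $h(M)=\gamma y^{-2}$. For
$1\le M\le2^s$, $y$ is of order $\log(2M)$ and $V(M)$ is of order $y^{-3}$. The
RMSE is therefore of exact order $N^{-1/2}(\log N)^{-3/2}$, uniformly in $s$,
over the range $\lambda^2\le N\le2^s$.

\citet{CWG} expected their method to fall short of the optimal rate on $\CC^1$.
Theorem~\ref{thm:exact} shows that linear functions are no obstacle, but the
expectation is correct.

\begin{exa}\label{exa}
Let $s\ge6$ and $f(x)=x_1+\sum_{j=2}^s(x_j-1/2)^2$. There is $c_s>0$ such that,
for large $N$,
\[
  \rmse(\Iada)\ge c_s\,N^{-1/2-4/(5s-5)},\qquad\text{and}\qquad \frac4{5s-5}<\frac1s .
\]
\end{exa}

\subsection{Trees grown with probes}

Our main result needs neither monotonicity nor any lower bound on the variation
of $f$.

\begin{thm}\label{thm:main}
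Let $r\ge1$, $s\ge1$ and $N=2^k\ge\lambda^{4r+3}$. The estimator $\Ipro$ is
unbiased for every bounded measurable $f$, and always uses at most $C_rN$
evaluations. For all $\beta$, all $a\in(0,r]^s$ and all $f\in\HH_r(\beta,a)$,
\[
  \var[\Ipro]\le C_r\,\frac{V(N)}N .
\]
In particular, let $f\in\CC^r(\Omega)$ depend on at most $s_0$ variables, with
$\|\partial_jf\|_\infty\le1$ and $\|\partial_j^rf\|_\infty\le1$ for all $j$. Then
\[
  \rmse(\Ipro)\le C_r\sqrt{s_0}\;N^{-1/2-r/s_0}.
\]
\end{thm}

Given an arbitrary, large enough budget of evaluations, one takes the largest
power of two $N$ for which $C_rN$ is within the budget. By Lemma~\ref{lem:V}(a),
this affects only the constant. For fixed $r$ and $s$, the number of arithmetic
operations is also $\OO(N)$.

The next result shows that the rate cannot be improved, and that a linear rule
cannot achieve it uniformly in $s$. Part (a) is the classical argument of
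\citet{Bakhvalov}, and part (b) is an elementary rank bound.

\begin{prop}\label{prop:lower}
\begin{enumerate}
\item[(a)] Fix $r$, $\beta$ and $a$. There is $c'>0$ such that every randomised
  method using at most $N$ evaluations, even an adaptive or biased one, has RMSE
  at least $c'N^{-1/2-\bar a}$ for some $f\in\HH_r(\beta,a)$.
\item[(b)] For $A\subset1:s$, let $\phi_A(x)=\prod_{j\in A}\sqrt2\cos(\pi x_j)$.
  Consider a rule $Q(f)=\sum_{i=1}^Nw_if(X_i)$ whose random nodes and weights do
  not depend on $f$. If $\binom sn\ge2N$, its RMSE is at least $N^{-1/2}/2$ for
  some $f=\phi_A\phi_{A'}$ with $|A|=|A'|=n$.
\end{enumerate}
\end{prop}

The functions in (b) depend on at most $2n$ variables, and bounds on their
derivatives do not involve $s$. For instance, take $s=2N$ and $n=1$. Every linear
rule is then held to the Monte Carlo rate by one of these functions, whereas
$\Ipro$ has RMSE $\OO(N^{-1/2-r/2})$ on all of them.

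\section{Discussion and future work}\label{sec:disc}

AdaStrat already has the optimal rate for the monotone integrands that motivated
its analysis, and a change of splitting rule extends optimality to all $\CC^r$
functions. These results are theoretical. We have run no experiments, and the
constants in our proofs are large, especially for $r\ge2$. It would be useful to
know how far the sample sizes in Steps~1 and~3 can be reduced. Also, our oracle is
a single grid, while a tree can vary the shape of its leaves across the domain.
We do not know whether a greedy rule can compete with the best tree with
constants free of $s$.

\appendix

\section*{Proofs}

\subsection*{Standard inequalities}

We use the following results; see \citet[Chapters~2, 3 and~6]{BLM} and
\citet[Section~2.8]{Vershynin}.
\begin{itemize}
\item \emph{Bounded differences.} Let $Y$ be a centred function of independent
  variables, which changes by at most $c_j$ when the $j$-th variable is changed,
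  and let $\sum_jc_j^2\le v$. Then $\E Y^2\le v/4$ and
  $\pr(|Y|>x)\le2e^{-2x^2/v}$. Integrating the tail gives $\E Y^4\le v^2$.
\item \emph{Bernstein.} If $Z_1,\dots,Z_n$ are IID and $\pr(|Z_1|>x)\le2e^{-2x}$
  for all $x>0$, then their average satisfies
  $\pr(|\bar Z-\E Z_1|>x)\le2e^{-cnx^2}$ for $0<x\le1$.
\item \emph{Chernoff.} A binomial variable with mean $y$ is smaller than $y/2$
  with probability at most $e^{-y/8}$.
\end{itemize}

\subsection*{Proof of Lemma~\ref{lem:V}, and the reference grid}

Write $h=h(M)$.

(a) The function $h(\cdot)$ is non-increasing, hence so is $V$. It suffices to
show that $h(M/y)\le y^rh$, which is clear if $y^rh\ge\beta_{\max}$. Otherwise,
replace $h$ by $y^rh$ in the product that defines $h$. No factor increases, and a
factor with $\beta_j=\beta_{\max}$ is divided by $y^{r/a_j}\ge y$. The product is
then at most $M/y$, as required.

(b) For $M\ge1$ we have $M\le(\beta_{\max}/h)^{1/\bar a}$ and $V(M)\le s_0h^2$.
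The case $M<1$ follows. Once $h$ is below all the non-zero $\beta_j$, we have
$V(M)=s_0h^2$, and $h$ is proportional to $M^{-\bar a}$.

(c) Write $\mu_j=\min(1,h/\beta_j)e^{y_j}$. The constraints give $\sum_jy_j=0$,
and $y_j\le0$ when $\beta_j<h$. Hence
\[
  \sum_j\beta_j^2\mu_j^2\ge\sum_j\min(\beta_j,h)^2(1+2y_j)\ge V(M)+2h^2\sum_jy_j=V(M),
\]
with equality when all $y_j=0$. \qed

\medskip

Both upper bounds compare the tree with a grid somewhat coarser than the oracle.
Given $M\ge1$ and $t\ge1$, put
\[
  \eta=2^{r(t+1)}h(M),\qquad S=\{j:\beta_j>\eta\},\qquad q=|S|,\qquad
  W=q\eta^2+\sum_{j\notin S}\beta_j^2 .
\]
Let $\kappa_j$ be the smallest integer $\ell\ge0$ with
$\beta_j2^{-a_j\ell}\le\eta$. Thus $\kappa_j\ge1$ if and only if $j\in S$. We
call a rectangle $R$ \emph{coarse} if $\ell(R)\le\kappa$, and we then write
$u(R)=\kappa-\ell(R)$.

\begin{lem}\label{lem:grid}
We have $W\le4^{r(t+1)}V(M)$ and $|\kappa|\le\log_2M-tq$.
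\end{lem}

\begin{proof}
The first claim holds because $W=\sum_j\min(\beta_j,\eta)^2$. For $j\in S$, since
$a_j\le r$,
\[
  \kappa_j\le1+\frac1{a_j}\log_2\frac{\beta_j}\eta\le\frac1{a_j}\log_2\frac{\beta_j}{h(M)}-t .
\]
Summing over $S$ gives the second claim.
\end{proof}

The loss in accuracy does not depend on $q$, whereas the number of cells drops by
a factor exponential in $q$. This is what makes our constants dimension-free.

\subsection*{Proof of Theorem~\ref{thm:upper}}

Call a rectangle $R$ \emph{$\varepsilon$-accurate} if
$|\Dh(R,j)-\Delta(R,j)|\le\varepsilon\sigma(R)^2$ for all $j$.

\begin{lem}\label{lem:conc}
There are absolute constants $c_0\in(0,1]$ and $C_0$ such that, for every fixed
rectangle $R$ and every $\varepsilon\in(0,1]$,
\[
  \pr(R\text{ is not $\varepsilon$-accurate})\le C_0\,s\exp\{-c_0\varepsilon^2N\vol(R)\}.
\]
\end{lem}

\begin{proof}
Let $n=N\vol(R)$ and $\sigma=\sigma(R)$. We may assume $\varepsilon^2n\ge8$, as
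the bound is otherwise trivial for $C_0\ge e^8$. Let $H$ be one of the $2s$
halves of $R$. With probability at least $1-e^{-n/16}$, it contains
$n'\ge n/4\ge2$ pilot points. Condition on such a value of $n'$. The points are
then IID and uniform on $H$. If $\sigma=0$, their empirical variance is exact, so
assume $\sigma>0$.

Let $Y_1,\dots,Y_{n'}$ be the values of $f$ at these points, centred by the mean
of $f$ on $H$. The empirical variance is
$\frac{n'}{n'-1}(\overline{Y^2}-\bar Y^2)$. Since $\Delta(H)\le\sigma^2/4$, it
differs from $\Delta(H)$ by at most
\[
  2\big|\overline{Y^2}-\Delta(H)\big|+2\bar Y^2+\frac{\Delta(H)}{n'-1}
  \le2\big|\overline{Y^2}-\Delta(H)\big|+2\bar Y^2+\frac{\varepsilon\sigma^2}4 .
\]
Bounded differences give $\pr(Y_1^2>x\sigma^2)\le2e^{-2x}$. By Bernstein's
inequality, $|\overline{Y^2}-\Delta(H)|>\varepsilon\sigma^2/8$ has probability at
most $2e^{-c\varepsilon^2n'}$. Bounded differences in all the $n's$ coordinates
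give $\pr(\bar Y^2>\varepsilon\sigma^2/8)\le2e^{-\varepsilon n'/4}$. A union bound
over $H$ concludes.
\end{proof}

By \eqref{eq:total}, splitting never increases the sum in \eqref{eq:varada}. In
particular,
\[
  N\,\var[\Iada]\le\Delta(\Omega)\le\sum_j\beta_j^2=V(1),
\]
which settles the case $N<\lambda$. Otherwise, take the reference grid with
$r=1$, $M=N/\lambda$ and $2^t=768\rho^4/c_0$. By Lemma~\ref{lem:grid},
$W\le C\rho^8V(N/\lambda)$. It is thus enough to prove that
$N\,\var[\Iada]\le C\rho^2W$. If $q=0$ then $W=V(1)$ and we are done. Assume
$q\ge1$ and set $\varepsilon=1/(16\rho^2q)$.

An \emph{exit node} is a coarse node $R$ of the tree that is split along a
direction $j$ with $\ell_j(R)=\kappa_j$. The root is coarse, and the leaves are
not, because $|\kappa|<k$. Each branch therefore contains exactly one exit node,
namely its last coarse node. The exit nodes partition $\Omega$, and
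\begin{equation}\label{eq:exit}
  N\,\var[\Iada]\le\E\sum_{R\text{ exit node}}\vol(R)\,\sigma(R)^2 .
\end{equation}

Consider an $\varepsilon$-accurate exit node $R$, split along $j$. Then
$|D_j(R)|\le\beta_j2^{-a_j\kappa_j}\le\eta$. As $j$ minimises $\Dh(R,\cdot)$,
\eqref{eq:total} gives $D_i(R)^2\le\eta^2+8\varepsilon\sigma(R)^2$ for every $i$.
We use this for $i\in S$, and $|D_i(R)|\le\beta_i$ for $i\notin S$. By
\eqref{eq:H},
\[
  \sigma(R)^2\le\rho^2\{W+8q\varepsilon\sigma(R)^2\}=\rho^2W+\tfrac12\sigma(R)^2 .
\]
The accurate exit nodes thus contribute at most $2\rho^2W$ to \eqref{eq:exit}.

The remaining exit nodes depend on the pilot sample, so we sum over \emph{all}
coarse rectangles that are not $\varepsilon$-accurate. Let $R$ be coarse with
$|u(R)|=n$. Then $\sigma(R)^2\le4^nW$, and
$N\vol(R)=2^{k-|\kappa|+n}\ge\lambda2^{tq+n}$. Since $t\ge2$, we have
$2^{tq}\ge2^tq^2$, and so $c_0\varepsilon^22^{tq}\ge3$. By Lemma~\ref{lem:conc},
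$R$ fails to be $\varepsilon$-accurate with probability at most
\[
  C_0s\exp(-3\lambda2^n)\le C_0s\,(8s)^{-n-1}.
\]
There are at most $s^n$ vectors $u$ with $|u|=n$, and the rectangles with a given
$u$ have total volume one. The contribution to \eqref{eq:exit} is therefore at
most
\[
  \sum_{n\ge0}s^n\,4^nW\,C_0s\,(8s)^{-n-1}=\frac{C_0W}4 .
\]
This proves the variance bound. The rate follows from Lemma~\ref{lem:V}(b). \qed

\subsection*{Proof of Theorem~\ref{thm:exact}}

Under \eqref{eq:M}, $\omega_j(R)\le\beta_j\mu_j(R)$. Translating $R[j]^-$ onto
$R[j]^+$ shows that $|D_j(R)|\ge\beta_j\mu_j(R)/(2\gamma)$. So \eqref{eq:H} holds
with $\rho=2\gamma$, and the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, let $\Phi(R)=\sum_j\beta_j^2\mu_j(R)^2$. The functions
$\ind_{R[j]^+}-\ind_{R[j]^-}$, $j\in1:s$, are centred and orthonormal on $R$.
Bessel's inequality and Lemma~\ref{lem:V}(c) give
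\begin{equation}\label{eq:bessel}
  \Delta(R)\ge\frac14\sum_jD_j(R)^2\ge\frac{\Phi(R)}{16\gamma^2},
  \qquad \Phi(R)\ge V\big(1/\vol(R)\big).
\end{equation}
Hence $16\gamma^2N\,\var[\Iada]\ge V(N)\ge\lambda^{-2}V(N/\lambda)$. This proves
the claim when $s$ is below any given absolute constant. We may thus assume that
$s$ is so large that $\lambda\ge16$ and, with $y=s(2s)^{-1/4}$,
\[
  y\ge4\log_2\lambda,\qquad (2s)^{1/4}e^{-y/8}\le(4s)^{-4}.
\]
Let $m=\min\{k,\lfloor\log_2(\lambda/8)\rfloor\}\ge1$ and $P=2^{k-m}$. We show
that the last $m$ levels of the tree gain at most a constant factor.

In a rectangle $R$, each direction $j$ \emph{selects} a subset of the pilot
points of $R$, namely those in $R[j]^+$. Call $R$ \emph{light} if it contains at
most $\lambda/4$ pilot points. Call it \emph{deficient} if it is light and some
subset of its pilot points is selected by fewer than $2m$ directions.

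Fix a non-random tree of depth $k-m$, and condition on which of its $P$ leaves
contains each pilot point. The selected subsets are then uniformly distributed,
and independent across leaves and directions. A light leaf has at most
$(2s)^{1/4}$ subsets. The number of directions that select a given one is
binomial, with mean at least $y\ge4m$. By Chernoff's bound, each leaf is
deficient with probability at most $(4s)^{-4}$. The probability that at least
$P/4$ leaves are deficient is thus at most $2^P(4s)^{-P}$.

There are $s^{P-1}$ trees of depth $k-m$. With probability at least $1/2$,
therefore, every one of them has fewer than $P/4$ deficient leaves. Moreover, the
leaves of such a tree contain on average $2^m\le\lambda/8$ points, so at least
half of them are light. On this event, the learnt tree has at least $P/4$ nodes of
depth $k-m$ that are light and not deficient.

Condition on the pilot sample and on the first $k-m$ levels, and let $R$ be such a
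node. Let $R'$ be $R$ or a non-terminal descendant of $R$. At most $m-1$
directions have been split between $R$ and $R'$. Any other direction selects in
$R'$ the intersection with $R'$ of the subset it selects in $R$. Every subset of
the pilot points of $R'$ is therefore selected by more than $m$ directions. Now
$\Dh(R',j)$ depends on $j$ only through the selected subset. It follows that
there are more than $m$ minimisers, and that no direction is chosen with
probability above $1/m$. A split along $j$ lowers $\Phi$ by
$\frac34\beta_j^2\mu_j(R')^2$ in both children. The conditional mean of $\Phi$ on
a child is thus at least $\{1-3/(4m)\}\Phi(R')$.

Since $\{1-3/(4m)\}^m\ge1/4$, the average of $\Phi$ over the leaves below $R$ has
conditional mean at least $\Phi(R)/4\ge V(P)/4$. By \eqref{eq:varada} and
\eqref{eq:bessel},
\[
  N\,\var[\Iada]\ge\frac1{16\gamma^2}\cdot\frac12\cdot\frac14\cdot\frac{V(P)}4 .
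\]
Finally, either $P=1$ or $P\le16N/\lambda$. In both cases,
$V(P)\ge V(N/\lambda)/256$ by Lemma~\ref{lem:V}(a). \qed

\subsection*{Proof of Example~\ref{exa}}

Constants depend on $s$ in this proof. For a slab $R=J\times[0,1]^{s-1}$ with
$|J|=2^{-l}$, we have $D_1(R)^2/4=4^{-l}/16$, $D_j(R)=0$ for $j\ge2$, and
$\sigma(R)^2\le s$. If $R$ is a node and is $\varepsilon$-accurate with
$\varepsilon=4^{-l}/(64s)$, it is therefore split along direction $1$. By
Lemma~\ref{lem:conc}, accuracy fails with probability at most
$C\exp(-c2^{k-5l})$. The sum of these bounds over $l<\lfloor k/5\rfloor-l_0$ is at
most $1/2$, for a large enough constant $l_0$.

Fix $x\in\Omega$. With probability at least $1/2$, the leaf $R$ that contains $x$
thus has $\mu_1\le CN^{-1/5}$, and hence $\prod_{j\ge2}\mu_j\ge cN^{-4/5}$. Let
$1/2+z_j$ be the midpoint of its $j$-th side. Then
\[
  \Delta(R)\ge\sum_{j\ge2}\Big(\frac{z_j^2\mu_j^2}3+\frac{\mu_j^4}{180}\Big)
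  \ge\frac1{90}\sum_{j\ge2}\mu_j^2(x_j-\tfrac12)^2
  \ge c\Big(N^{-4/5}\prod_{j\ge2}|x_j-\tfrac12|\Big)^{2/(s-1)},
\]
where the last step is the arithmetic-geometric mean inequality. It remains to
integrate over $x$ and use \eqref{eq:varada}. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

\paragraph{Unbiasedness and cost.} If $f$ is bounded, so is $\Ipro$, and its mean
given Steps~1 to~3 is $I(f)$.

Step~1 uses at most $256k^2n_k(2B+2)\le Ck^2N^{1-\delta}\lambda$ evaluations. This
is at most $C_rN$, because $\lambda\le N^{1/(4r+3)}$ and $1/(4r+3)<\delta$. In
Step~2, the nodes of height $m$ are disjoint and have volume at least $2^{m-k}$,
so there are at most $2^{k-m}$ of them. Their lists have at most $m+b+1$ entries.
The cost is at most
\[
  \sum_{m\ge1}2^{k-m}(m+b+1)(r+1)n_m\le C_rN .
\]
A leaf has height at least $-b$, so Step~3 uses at most
$5\cdot2^{b\nu(R)}\le5\cdot2^bN\vol(R)$ evaluations in leaf $R$. Step~4 uses $N$
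evaluations.

\paragraph{Reduction to directional errors.} We need two facts on polynomials of
degree less than $r$ on an interval. First, the Lagrange basis for our $r$
equally spaced nodes is bounded by $r^{r-1}$. Hence $\mathrm{Id}-L_{R,j}^z$ has
norm at most $\Lambda=1+r^r$ for the supremum norm. For $f\in\HH_r(\beta,a)$, it
follows that
\begin{equation}\label{eq:probe}
  \sup_R|f-L_{R,j}^zf|\le\Lambda\beta_j2^{-a_j\ell_j(R)} .
\end{equation}
When $\ell_j(R)=0$, this uses the first condition in the definition of the class.
Second, the orthonormal Legendre polynomial of degree $i$ is bounded by
$\sqrt{2i+1}$, so the squares of the first $r$ of them sum to at most $r^2$. Thus
$K_R(x,x)\le r^{2\nu(R)}$, and a polynomial $P$ of degree less than $r$ in each of
$n$ variables satisfies, on any rectangle,
\begin{equation}\label{eq:nik}
  \|P\|_\infty\le r^n\|P\|_2 .
\end{equation}

Let $\Pi_j$ be the orthogonal projection in $L^2(R)$ onto the functions that are
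polynomials of degree less than $o_j(R)$ in $x_j$, with arbitrary dependence on
the other variables. Put $T_j(R)=\|f-\Pi_jf\|_2^2$. The orders $o_j$ do not
decrease down the tree, so the restriction of $\Pi_jf$ to a child is an
admissible approximation there. For all $i$ and $j$, therefore,
\begin{equation}\label{eq:mono}
  \tfrac12T_j(R[i]^-)+\tfrac12T_j(R[i]^+)\le T_j(R).
\end{equation}

\begin{lem}\label{lem:local}
Let $E_j=\E\sum_{R\in\RR}\vol(R)T_j(R)$. Then $N\,\var[\Ipro]\le2\sum_{j=1}^sE_j$.
\end{lem}

\begin{proof}
Conditioning on Steps~1 to~3 gives
$N\,\var[\Ipro]\le\E\int_\Omega(f-\fh)^2$. Now condition on the tree, fix a leaf
$R$, and write $\nu=\nu(R)$. The projections $\Pi_j$ commute, and their product
$\Pi$ is the orthogonal projection onto $\mathcal P_R$. Hence $e=f-\Pi f$
satisfies $\|e\|_2^2\le\sum_jT_j(R)$. It suffices to show that
$\E\|f-\fh\|_2^2\le2\|e\|_2^2$.

The $r^\nu$ nodes $\xi$ of $L_R$ are uniformly distributed on $r^\nu$ congruent
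boxes that tile $R$, one node in each. So $\E\sum_\xi e(\xi)^2=r^\nu\|e\|_2^2$.
Since $|L_Re|\le r^{(r-1)\nu}\sum_\xi|e(\xi)|$, the Cauchy--Schwarz inequality
gives $\E\|L_Re\|_2^2\le r^{2r\nu}\|e\|_2^2$. The residual $g=f-L_Rf=e-L_Re$ thus
satisfies $\E\|g\|_2^2\le4r^{2r\nu}\|e\|_2^2$.

Let $\widehat g=n^{-1}\sum_ig(Y_i)K_R(Y_i,\cdot)$. Given $g$, this is an unbiased
estimate of $\Pi g$, and its mean squared $L^2$ error is at most
$n^{-1}\E[g(Y_1)^2K_R(Y_1,Y_1)\mid g]\le r^{2\nu}\|g\|_2^2/n$. With our choice of
$n$, we get $\E\|\Pi g-\widehat g\|_2^2\le\|e\|_2^2$. The decomposition
$f-\fh=e+(\Pi g-\widehat g)$ is orthogonal, and the claim follows.
\end{proof}

Take the reference grid with $M=N$ and an integer $t\ge b+1$, to be chosen as a
function of $r$ only. By Lemmas~\ref{lem:grid} and~\ref{lem:local}, it suffices to
prove that $\sum_jE_j\le C_rW$. By \eqref{eq:mono},
$E_j\le T_j(\Omega)\le\beta_j^2$, so the directions outside $S$ contribute at
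most $W$. We may therefore assume $q\ge1$. Then $\eta^2\le W$, and $q\le tq\le k$.

\paragraph{Errors that the probes do not see.} The next lemma replaces
condition \eqref{eq:H}. It says that a large error in one direction cannot be
confined to a set too small for the probes to hit.

\begin{lem}\label{lem:detect}
There is a constant $K$, which depends only on $r$ (and not on $t$), with the
following property. Let $R$ be coarse, $i\in S$ and $\tau>0$. Let $p$ be the
probability that a probe of $R$ in direction $i$ exceeds $\tau$. Then, for every
integer $m\ge|u(R)|$,
\[
  \big(T_i(R)-8\tau^2\big)_+\,e^{-n_mp}\le K^q\,W\,2^{-\delta m/2}.
\]
\end{lem}

\begin{proof}
Write $u=u(R)$; all norms are on $R$. We first show that
\begin{equation}\label{eq:small}
  T_i(R)\le8\tau^2+C_r^q\,W\big(p^{1/2}+4^{r|u|}p^{2r+1/2}\big).
\end{equation}
The number $p$ is an average over the shift $z$. We may thus fix $z$ so that, for
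$g=f-L_{R,i}^zf$, the set $A=\{|g|>\tau\}$ has probability at most $p$ under
$\Unif(R)$. Note that $T_i(R)\le\|g\|_2^2$.

By \eqref{eq:probe}, $\|g\|_2^2\le\Lambda^24^{r|u|}\eta^2$. This gives
\eqref{eq:small} when $4r^{2q}p>1$. Otherwise, let $w$ be the largest integer in
$\{0,\dots,|u|\}$ with $4r^{2q}2^wp\le1$, and let $v=|u|-w$. By maximality,
\begin{equation}\label{eq:v}
  2^v\le\max\big(1,\,8r^{2q}2^{|u|}p\big).
\end{equation}
Choose $\ell'$ with $\ell(R)\le\ell'\le\kappa$ and $|\kappa-\ell'|=v$. It divides
$R$ into $2^w$ equal cells. For $j\in S$, let $P_j$ be the orthogonal projection,
in the variable $x_j$, onto piecewise polynomials of degree less than $r$ on the
dyadic intervals of length $2^{-\ell'_j}$. Let $P_S=\prod_{j\in S}P_j$, let $P_0$
average over the variables outside $S$, and set $\bar g=P_0P_Sg$.

On each cell, $\bar g$ is a polynomial in $q$ variables. By \eqref{eq:nik},
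\[
  \|\bar g\ind_A\|_2\le p^{1/2}\|\bar g\|_\infty\le p^{1/2}r^q2^{w/2}\|\bar g\|_2\le\tfrac12\|g\|_2 .
\]
Splitting $g$ over $A$ and its complement, and using H\"older's inequality, we get
$\|g\|_2\le\tau+\frac12\|g\|_2+p^{1/4}\|g-\bar g\|_4$. Hence
\begin{equation}\label{eq:absorb}
  \|g\|_2^2\le8\tau^2+8p^{1/2}\|g-\bar g\|_4^2 .
\end{equation}

It remains to bound $g-\bar g=(g-P_0g)+P_0(g-P_Sg)$. Changing a variable $x_j$,
$j\notin S$, changes $g$ by at most $\Lambda\beta_j$. Bounded differences, applied
with the variables in $S$ held fixed, give $\|g-P_0g\|_4\le\Lambda\sqrt W$.

By \eqref{eq:nik}, each $P_j$ has norm at most $r$ for the supremum norm. So
\[
  \|f-P_jf\|_\infty\le(1+r)\beta_j2^{-a_j\ell'_j}\le(1+r)2^{rv}\eta .
\]
For $j\ne i$, $P_j$ commutes with $L_{R,i}^z$. For $j=i$, we have
$P_iL_{R,i}^zf=L_{R,i}^zf$. In both cases,
$\|g-P_jg\|_\infty\le\Lambda\|f-P_jf\|_\infty$. Telescoping the product $P_S$ then
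yields $\|g-P_Sg\|_\infty\le qr^{q-1}\Lambda(1+r)2^{rv}\eta$. Altogether,
$\|g-\bar g\|_4^2\le C_r^q4^{rv}W$. With \eqref{eq:v} and \eqref{eq:absorb}, this
proves \eqref{eq:small}.

To conclude, use $p^ye^{-np}\le(y/n)^y$ for $y=1/2$ and $y=2r+1/2$. We have
$n_m^{-1/2}\le2^{-\delta m/2}$. Since $(1-\delta)(2r+1/2)=2r+\delta/2$ and
$|u|\le m$, we also have $4^{r|u|}n_m^{-2r-1/2}\le2^{-\delta m/2}$.
\end{proof}

\paragraph{The screening step.} Step~1 is essentially as reliable as $n_k$ probes
of the root in every direction.

\begin{lem}\label{lem:screen}
Let $i\in S$ and $\tau_0=\sqrt{W/q}$. Let $p$ be the probability that a probe of
$\Omega$ in direction $i$ exceeds $\tau_0$. Then $i$ is absent from the list of
the root with probability at most $e^{1-n_kp}$.
\end{lem}

\begin{proof}
We may assume $s>k$. As $n_k\le N$, we may also assume $p\ge1/N$. A direction
$j\notin S$ has score at most $\beta_j\le\eta\le\tau_0$, and $q\le k$. So $i$ is on
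the list as soon as one trial records for $i$ a value above $\tau_0$. Call such a
trial a success.

Say that $G$ \emph{isolates} $i$ if $G\cap S=\{i\}$ and
$\sum_{j\in G\setminus S}\beta_j^2\le4\theta W$. By independence, a union bound
and Markov's inequality, this has probability at least
$\theta(1-q\theta-1/4)\ge\theta/2$. Fix such a $G$, and let $A$ be one of the $2B$
sets $G_{l,0}$, $G_{l,1}$. Condition on the coordinates of $X$ and $X'$ outside
$A\setminus\{i\}$. Then $Y_A=f(X^A)-f(X^{A\cap\{i\}})$ is centred, and it changes
by at most $\beta_j$ when $X_j$ or $X'_j$ is changed, $j\in A\setminus\{i\}$.
Hence
\[
  \pr\big(|Y_A|>\tau_0/2\big)\le2\exp\Big(-\frac{\tau_0^2}{16\theta W}\Big)\le2e^{-4k}.
\]
Since $B\le N$, the probability that this occurs for some $A$ is at most
$4Ne^{-4k}\le1/(2N)\le p/2$.

The variable $Z(\{i\})$ has the distribution of a probe of $\Omega$ in direction
$i$. With probability at least $p/2$, therefore, $Z(\{i\})>\tau_0$ and all
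$|Y_A|\le\tau_0/2$. In that case $Z(A)>\tau_0/2$ if $i\in A$, and
$Z(A)\le\tau_0/2$ otherwise. The trial then finds the label of $i$ and is a
success. Each trial thus succeeds with probability at least $\theta p/4$, and all
$4n_k/\theta$ trials fail with probability at most $e^{-n_kp}$.
\end{proof}

\paragraph{End of the proof.} A coarse rectangle has $\nu(R)\le q$. By
Lemma~\ref{lem:grid}, its height satisfies
\begin{equation}\label{eq:height}
  m(R)\ge|u(R)|+(t-b)q\ge q .
\end{equation}
In particular, a coarse node is never a leaf. Let $\tau=\Lambda\eta$. By
\eqref{eq:probe}, a direction $j$ whose score exceeds $\tau$ at a coarse node $R$
must have $\ell_j(R)<\kappa_j$, and so belongs to $S$.

Fix $i\in S$. Say that $i$ is \emph{quiet} at a node $R$ if $R$ is coarse, $i$ is
on the list of $R$, and the score of $i$ at $R$ is at most $\tau$. Suppose that $R$
is coarse and that $i$ is on its list but is not quiet. The splitting direction
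then has a score above $\tau$, so both children are coarse. At most $q\le m(R)$
directions have a score above $\tau$, so $i$ is on the lists of both children.

Branches are finite. Hence, if $i$ is on the list of the root, every branch meets
a node where $i$ is quiet. The first such nodes partition $\Omega$, and
\eqref{eq:mono} gives
\[
  \sum_{R\in\RR}\vol(R)T_i(R)\le8\tau^2+\sum_{R:\ i\text{ quiet at }R}\vol(R)\big(T_i(R)-8\tau^2\big)_+ .
\]
If $i$ is not on the list of the root, the left-hand side is at most
$8\tau_0^2+(T_i(\Omega)-8\tau_0^2)_+$.

The probes at a node are independent of all the draws that led to that node. Given
that a coarse rectangle $R$ of height $m$ is a node with $i$ on its list, $i$ is
therefore quiet there with probability $(1-p)^{n_m}\le e^{-n_mp}$, where $p$ is
as in Lemma~\ref{lem:detect}. The nodes of a given height have total volume at
most one. By \eqref{eq:height}, Lemma~\ref{lem:detect} applies at every coarse
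node with $m=m(R)$. We also apply it at the root, with $\tau_0$ and $m=k$,
together with Lemma~\ref{lem:screen}. This gives
\[
  E_i\le8\tau^2+8\tau_0^2+K^qW\Big(e\,2^{-\delta k/2}+\sum_{m\ge(t-b)q}2^{-\delta m/2}\Big).
\]
Now $q\tau^2\le\Lambda^2W$, $q\tau_0^2=W$ and $k\ge tq$. Summing over $i\in S$,
\[
  \sum_{i\in S}E_i\le8(\Lambda^2+1)W+C_r\,q\big(K2^{-\delta(t-b)/2}\big)^qW .
\]
Choose $t\ge b+1$ so that $K2^{-\delta(t-b)/2}\le1/2$. This choice depends only on
$r$, and the right-hand side is then at most $C_rW$. The variance bound is proved.
The bound for $\CC^r$ functions follows from Lemma~\ref{lem:V}(b), with
$\bar a=r/s_0$. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

(a) Constants depend on $r$, $\beta$ and $a$ here. Divide each axis with
$\beta_j>0$ into $m_j=\lceil(2N)^{\bar a/a_j}\rceil$ equal intervals. This gives
$P$ boxes, with $2N\le P\le2^{s_0+1}N$. Fix a smooth function with positive
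integral and compact support in $(0,1)^{s_0}$. Put a rescaled copy of it in each
box, multiplied by $\pm\varepsilon N^{-\bar a}$. A section $g$ of the sum, in a
direction with $\beta_j>0$, has oscillation at most $C\varepsilon$, and
\[
  \inf_{\deg Q<r}\osc_J(g-Q)\le C\varepsilon N^{-\bar a}\min(1,m_j|J|)^r
  \le C\varepsilon|J|^{a_j}.
\]
For a small constant $\varepsilon$, the sum thus lies in $\HH_r(\beta,a)$ for all
choices of signs. Choose the signs independently and uniformly. Given the random
seed of the method and the values it has observed, the signs of at least $N$ boxes
are still independent and uniform. The conditional variance of $I(f)$ is then at
least $cN(N^{-\bar a}/P)^2\ge cN^{-1-2\bar a}$. This is a lower bound for the mean
square error averaged over the signs, and hence for the worst choice of signs.

(b) Take $2N$ distinct sets $A$ of size $n$. The functions $\phi_A$ are
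orthonormal, so the matrix with entries $I(\phi_A\phi_{A'})$ is the identity. The
matrix with entries $Q(\phi_A\phi_{A'})$ is a sum of $N$ matrices of rank at most
one. Its kernel has dimension at least $N$, and the difference of the two matrices
acts as the identity on this kernel. For every realisation of $Q$, therefore,
\[
  \sum_{A,A'}\{Q(\phi_A\phi_{A'})-I(\phi_A\phi_{A'})\}^2\ge N .
\]
One of the $4N^2$ terms has expectation at least $1/(4N)$. \qed

\end{document}
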